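\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\X{\mathcal{X}}
\newcommand\Q{\mathcal{Q}}
\newcommand\RR{\mathcal{R}}
\newcommand\U{\mathcal{U}}
\newcommand\Top{\operatorname{Top}_\Gamma}

\begin{document}
\title{The oracle complexity of $\Gamma$--counterparts for robust nonlinear discrete optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adelh\"utte and Liers showed that the $\Gamma$--counterpart of a nonlinear program with $m$ uncertain terms $(u^i)^Tl_i(x)$ can be solved with polynomially many nominal oracle calls if the $l_i$ are $0/1$--functions or have an assignment structure. For other nonnegative $l_i$, they need $O(m2^m)$ calls of a stronger oracle. We treat arbitrary finite--valued functions $l_i$ and arbitrary bounded uncertainty sets. For every fixed type of term, we determine the optimal number of calls up to a polynomial factor, as an explicit function of $m$ and $\Gamma$, for $1\le\Gamma\le m-O(1)$. It is attained by a deterministic, non--adaptive algorithm, and the lower bound holds for randomized, adaptive algorithms. Polynomially many nominal calls suffice for all budgets if and only if each level set of a term's worst--case deviation has an affine indicator function. For every other type of term, there is a polynomially solvable nominal program whose $\Gamma$--counterpart is NP--hard. We also show that the factor $2^m$ is unavoidable for the stronger oracle, and we characterize when the nominal oracle can simulate it.
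\end{abstract}

\section{Introduction}
Robust optimization protects a decision against errors in the data, but it often destroys the structure on which algorithms for the nominal program rely. The $\Gamma$--uncertainty sets of Bertsimas and Sim \cite{BS03,BS04} are a well--known exception. For a linear objective over binary vectors, the robust counterpart reduces to a linear number of nominal programs. Adelh\"utte and Liers \cite{AL} carried this model over to nonlinear programs such as
\begin{equation}\label{nominal}
\min_{x\in\X}\ \sum_{i\in[m]}(u^i)^Tl_i(x),
\end{equation}
where at most $\Gamma$ of the vectors $u^i$ leave their nominal value. They proved oracle--polynomiality for $0/1$--functions $l_i$ and for programs with an assignment structure. For general nonnegative $l_i$ under interval uncertainty, they obtained $O(m2^m)$ programs over certain subsets of $\X$. They asked when an oracle for $\X$ extends to these subsets, and which assumptions make the number of programs polynomial. We answer both questions for finite--valued terms of any fixed type.

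\paragraph*{Contribution:}
The type of a term consists of the finite set $Y$ in which $l_i$ takes its values and of the worst--case deviation $d\colon Y\to\R_{\ge0}$. We define an entropy function $E$ from the affine majorants of the functions $\max\{0,d-\theta\}$ on $Y$. Our main result, Theorem~\ref{main}, states that the optimal number of oracle calls for $m$ terms of this type is
\[
e^{mE(\Gamma/m)}\cdot m^{\pm O(1)}\qquad\text{for }1\le\Gamma\le m-O(1),
\]
unless an explicit regularity condition fails. In that case, no finite number of calls suffices for large $m$. In more detail, we show the following:
\begin{enumerate}
\item Polynomially many nominal calls suffice whenever, in each term, the level sets of $d$ have affine indicator functions on $Y$. The terms may all be different. This contains both polynomial cases of \cite{AL} (Theorem~\ref{upper}).
\item No further type of term can be added. All other types fall into four regimes, in which the number of calls is exponential in $\Gamma$, of order $(m/\Gamma)^\Gamma$, exponential in $m$ already for $\Gamma=1$, or infinite (Corollaries~\ref{worst} and~\ref{five}). Each of these types also gives rise to NP--hardness (Theorem~\ref{np}).
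\item Oracles that may restrict the values of the $l_i$ are covered as well. Hence the bound $O(m2^m)$ of \cite{AL} is optimal up to a polynomial factor. We also determine when the oracle behind this bound can be obtained from the nominal one (Corollaries~\ref{binom} and~\ref{simulate}).
\end{enumerate}

\paragraph*{Outline:}
Section~\ref{sec:model} recalls the results of \cite{AL} and sets up the model. In Section~\ref{sec:bounds}, we derive the reformulations, prove the matching lower bounds and classify the types of terms. Section~\ref{sec:examples} evaluates the bounds for examples, and Section~\ref{sec:conclusion} lists what remains open. The appendix contains the NP--hardness result.

\paragraph*{Literature review:}
For binary linear programs, the number of subproblems in \cite{BS03} was reduced in \cite{ALT} and \cite{LK}, and the method was extended to knapsack uncertainty in \cite{Poss}. For the min--max--min version, Tan and Gao \cite{TG} recently determined the order of the number of dual parameters that must be enumerated. General integer variables were treated in \cite{GST}, assuming an algorithm for piecewise linear convex objectives. The assignment case of \cite{AL} generalizes results on scheduling \cite{BPP,TS}. The reductions in these works give sufficient conditions for tractability. We are not aware of an earlier characterization of the admissible terms, or of matching bounds outside the polynomial case.

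On the negative side, Buchheim \cite{Buch} proved that exponentially many oracle calls are needed under general discrete, polytopal and ellipsoidal uncertainty. Lee, Onn and Weismantel \cite{LOW} gave an exponential lower bound for nonlinear optimization with a linear optimization oracle. We use the standard device of this area, which is to hide one good solution behind many bad ones. The new step is Lemma~\ref{stable}, which describes what a single call can reveal precisely enough to match the upper bound. The function $H_\theta$ below is the hypergraph entropy of K\"orner and Marton \cite{Ko,KM}. Its use for covering by random product sets is classical, as is the passage from fractional to integral covers \cite{Lov}. The enumeration in the appendix follows an idea from the theory of approximable sets \cite{BKS}.

\section{The modeling framework}\label{sec:model}
\subsection{Revisiting $\Gamma$--counterparts for nonlinear programs}
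We write $[m]:=\{1,\dots,m\}$ and $t^+:=\max\{0,t\}$. In program~\eqref{nominal}, let $\X$ be an arbitrary set and let $l_i\colon\X\to Y_i$, where $Y_i\subseteq\mathbb{Q}^{L_i}$ is finite and nonempty. We set $l:=(l_1,\dots,l_m)$. The vector $u^i$ lies in a bounded set $\U_i$ with nominal scenario $\overline u^i\in\U_i$. Its worst--case deviation at $a\in Y_i$ is
\[
d_i(a):=\sup_{u\in\U_i}(u-\overline u^i)^Ta\ \ge 0 .
\]
For $\Gamma\in[m]$, let $\Top(t)$ be the sum of the $\Gamma$ largest entries of $t\in\R^m$. The $\Gamma$--counterpart of \cite{AL} then reads
\begin{equation}\label{counterpart}
\min_{x\in\X}F(l(x)),\qquad F(y):=\sum_{i\in[m]}(\overline u^i)^Ty_i+\Top\big(d_1(y_1),\dots,d_m(y_m)\big).
\end{equation}
From now on, $d_i\colon Y_i\to\R_{\ge0}$ may be any function. Thus, terms that are nonlinear in the uncertain parameter are included if their nominal value is linear in $l_i(x)$ and their worst--case deviation depends only on $l_i(x)$.

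For $\Q\subseteq[m]$ and $k\in\{0,\dots,m\}$, and with $d_0(l_0(x)):=0$, let
\[
\X_{\Q,k}:=\{x\in\X:\ d_i(l_i(x))\ge d_k(l_k(x))\ \forall i\in\Q,\quad d_i(l_i(x))\le d_k(l_k(x))\ \forall i\notin\Q\}.
\]
We quote the following results for comparison only.

\begin{prop}[\cite{AL}, Theorems 3.10, 3.14, 3.16 and Corollary 3.12]\label{known}
Under interval uncertainty, program~\eqref{counterpart} reduces to
\begin{itemize}
\item[(i)] $\lceil (m-\Gamma)/2\rceil+1$ nominal programs if $Y_i=\{0,1\}$ for all $i$,
\item[(ii)] $mn+1$ nominal programs if each $Y_i$ consists of the unit vectors of $\R^n$ and $u^i$ is an uncertain scalar times a fixed nonnegative vector (assignment structure),
\item[(iii)] $(m+1)2^m$ programs over the sets $\X_{\Q,k}$, with objectives linear in $l(x)$, if all $l_i$ are nonnegative.
\end{itemize}
\end{prop}

As in \cite{BS03}, our starting point is that all $t\in\R^m$ and $\theta\in\R$ satisfy
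\begin{equation}\label{threshold}
\Top(t)\ \le\ \Gamma\theta+\Top\big((t_1-\theta)^+,\dots,(t_m-\theta)^+\big)\ \le\ \Gamma\theta+\sum_{i\in[m]}(t_i-\theta)^+ .
\end{equation}
The first inequality is tight if at most $m-\Gamma$ entries of $t$ are smaller than $\theta$. The second is tight if at most $\Gamma$ entries are larger than $\theta$. If both conditions hold for $t=(d_i(y_i))_{i\in[m]}$, we call $\theta$ a \emph{threshold} of $y$. The $\Gamma$--th largest entry of $t$ is always a threshold.

\subsection{Oracles, blocks and cells}
For each $i$, let $\RR_i$ be a family of subsets of $Y_i$ with $Y_i\in\RR_i$. A \emph{call} consists of sets $R_i\in\RR_i$ and weights $w_i\in\R^{L_i}$. The oracle returns an optimal solution $x$ of
\[
\min\Big\{\sum_{i\in[m]}w_i^Tl_i(x):\ x\in\X,\ l_i(x)\in R_i\ \forall i\in[m]\Big\}
\]
together with $l(x)$, or it reports infeasibility. The \emph{nominal oracle} is the case $\RR_i=\{Y_i\}$. An algorithm has access to $\X$ only through the oracle, which may break ties arbitrarily. It must output an optimal solution of~\eqref{counterpart} or state correctly that $\X$ is empty.

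We call $(Y_i,d_i,\RR_i)$ the \emph{block} of term $i$. For a block $(Y,d,\RR)$ and $\theta\in\R$, we set $q:=|Y|$ and $\varphi_\theta:=(d-\theta)^+$. By $Y_\theta^<$, $Y_\theta^\le$ and $Y_\theta^>$, we denote the subsets of $Y$ on which $d<\theta$, $d\le\theta$ and $d>\theta$, respectively.

\begin{definition}
A set $C\subseteq Y$ is a \emph{$\theta$--cell} if there are a set $R\in\RR$ with $C\subseteq R$ and an affine function $h$ such that $h\ge\varphi_\theta$ on $R$ and $h=\varphi_\theta$ on $C$. The block is \emph{regular} if $\{a\}$ is a $\theta$--cell for all $a\in Y$ and $\theta\in d(Y)$. It is \emph{level--affine} if, for each $t\in d(Y)$, the indicator function of $\{a\in Y: d(a)=t\}$ agrees on $Y$ with an affine function.
\end{definition}

Subsets of $\theta$--cells are $\theta$--cells. If $a$ is a vertex of $\operatorname{conv}Y$, then some affine function $g$ vanishes at $a$ and is positive on $Y\setminus\{a\}$. Taking $h=\varphi_\theta(a)+Mg$ for large $M$ shows that $\{a\}$ is a $\theta$--cell. In particular, every block with $Y\subseteq\{0,1\}^L$ is regular.

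For a probability distribution $\pi$ on the $\theta$--cells, let $\pi(a)$ be the probability that the random cell contains $a$. For $p\in\R^Y_{\ge0}$, we write $p(S):=\sum_{a\in S}p_a$ and define
\[
H_\theta(p):=\min_\pi\sum_{a\in Y}p_a\ln\frac1{\pi(a)},\qquad \rho_\theta:=\min_\pi\max_{a\in Y}\frac1{\pi(a)},
\]
with $0\cdot\infty:=0$. The function $H_\theta$ is monotone and positively homogeneous, and $\rho_\theta$ is the fractional covering number of $Y$ by $\theta$--cells. For $\gamma\in[0,1]$, let $P_\theta(\gamma)$ be the set of probability vectors $p$ on $Y$ with $p(Y_\theta^>)\le\gamma$ and $p(Y_\theta^<)\le1-\gamma$. We set
\begin{equation}\label{E}
E(\gamma):=\max_{\theta\in d(Y)}\ \sup_{p\in P_\theta(\gamma)}H_\theta(p),\qquad \rho:=\max_{\theta\in d(Y)}\rho_\theta .
\end{equation}
For a regular block, $0\le E(\gamma)\le\ln\rho\le\ln q$.

\section{Reformulations and lower bounds for uncertain objectives}\label{sec:bounds}
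\subsection{Reformulations by products of cells}
In this subsection, the blocks may differ from term to term.

\begin{lemma}\label{cover}
Consider a list of tuples $(\theta,C_1,\dots,C_m)$, where $C_i$ is a $\theta$--cell of block $i$. Assume that every $y\in\prod_iY_i$ lies in $\prod_iC_i$ for some tuple whose $\theta$ is a threshold of $y$. Then program~\eqref{counterpart} can be solved with one call per tuple.
\end{lemma}
\begin{proof}
For a given tuple, let $R_i$ and $h_i$ certify that $C_i$ is a $\theta$--cell, and set
\[
G(y):=\Gamma\theta+\sum_{i\in[m]}\big((\overline u^i)^Ty_i+h_i(y_i)\big).
\]
By~\eqref{threshold}, $F\le G$ on $\prod_iR_i$, with equality at each $y\in\prod_iC_i$ that has threshold $\theta$. Since $G$ is affine, one call minimizes $G(l(x))$ subject to $x\in\X$ and $l(x)\in\prod_iR_i$. Let $x^*$ be optimal for~\eqref{counterpart}. The call of a tuple that covers $l(x^*)$ returns some $x$ with
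\[
F(l(x))\le G(l(x))\le G(l(x^*))=F(l(x^*)).
\]
Hence, the best solution returned is optimal. If none is returned, then $\X$ is empty.
\end{proof}

\begin{theorem}\label{upper}
Let $\Gamma\in[m]$, and let the finite set $\Theta$ contain a threshold of every $y\in\prod_iY_i$, for instance $\Theta=\bigcup_id_i(Y_i)$. Let $\rho_{i,\theta}$ be the number $\rho_\theta$ of block $i$, and let $\Lambda:=\sum_i\ln|Y_i|$.
\begin{itemize}
\item[(i)] If all $\rho_{i,\theta}$ with $\theta\in\Theta$ are finite, then program~\eqref{counterpart} can be solved with at most $\sum_{\theta\in\Theta}\big(1+\Lambda\prod_{i\in[m]}\rho_{i,\theta}\big)$ calls.
\item[(ii)] If all blocks are level--affine, then $|\Theta|$ nominal calls suffice.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Fix $\theta\in\Theta$ and set $B:=\prod_i\rho_{i,\theta}$. Draw the cells $C_i$ independently from distributions that attain $\rho_{i,\theta}$. Each $y$ lies in $\prod_iC_i$ with probability at least $1/B$. After $M:=\lfloor\Lambda B\rfloor+1$ independent repetitions, the expected number of uncovered vectors is at most $e^{\Lambda-M/B}<1$. Thus, some $M$ products cover $\prod_iY_i$, and Lemma~\ref{cover} applies.

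(ii) The function $(d_i-\theta)^+$ is a linear combination of indicator functions of level sets, so it is affine on $Y_i$. We apply Lemma~\ref{cover} to the tuples $(\theta,Y_1,\dots,Y_m)$ with $\theta\in\Theta$.
\end{proof}

\subsection{Lower bounds by exchanges}
For the rest of Section~\ref{sec:bounds}, all terms have the same block $(Y,d,\RR)$ and the same, arbitrary, nominal vector $\overline u$. Let $N(m,\Gamma)$ be the least number of calls with which an algorithm solves~\eqref{counterpart} with probability at least $2/3$ for every $\X$, $l$ and oracle. The algorithm may be adaptive, randomized and computationally unbounded. If no finite number suffices, we set $N(m,\Gamma):=\infty$.

We first describe the obstacles to being a cell. For $S\subseteq R\subseteq Y$, a \emph{$\theta$--exchange of length $k$ from $S$ into $R$} is a sequence of pairs $(a_j,b_j)\in S\times R$, $j\in[k]$, with
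\[
\sum_ja_j=\sum_jb_j\qquad\text{and}\qquad\sum_j\varphi_\theta(a_j)<\sum_j\varphi_\theta(b_j).
\]
To \emph{apply} it to $y\in Y^m$ means to choose distinct positions $i_1,\dots,i_k$ with $y_{i_j}=a_j$ and to replace each $y_{i_j}$ by $b_j$.

\begin{lemma}\label{farkas}
Let $S\subseteq R\subseteq Y$. There is an affine function $h$ with $h\ge\varphi_\theta$ on $R$ and $h=\varphi_\theta$ on $S$ if and only if there is no $\theta$--exchange from $S$ into $R$.
\end{lemma}
\begin{proof}
If $h$ exists and $\sum_ja_j=\sum_jb_j$, then
$\sum_j\varphi_\theta(a_j)=\sum_jh(a_j)=\sum_jh(b_j)\ge\sum_j\varphi_\theta(b_j)$.
Otherwise, the inequalities $h(b)\ge\varphi_\theta(b)$ for $b\in R$ and $h(a)\le\varphi_\theta(a)$ for $a\in S$ have no solution in the coefficients of $h$. Farkas' lemma yields $\alpha\in\R^S_{\ge0}$ and $\lambda\in\R^R_{\ge0}$ with
\[
\sum_a\alpha_a(a,1)=\sum_b\lambda_b(b,1),\qquad\sum_a\alpha_a\varphi_\theta(a)<\sum_b\lambda_b\varphi_\theta(b).
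\]
The equations and sign constraints define a rational polyhedral cone, in which the rational points are dense. Since the last inequality is strict, we may take $(\alpha,\lambda)$ rational and, after scaling, integral. Listing each $a$ exactly $\alpha_a$ times and each $b$ exactly $\lambda_b$ times gives an exchange.
\end{proof}

There are finitely many triples $(\theta,S,R)$ with $\theta\in d(Y)$ and $S\subseteq R\in\RR$. We fix an integer $r\ge1$ such that every triple that admits an exchange admits one of length at most $r$. This number depends only on the block.

\begin{lemma}\label{increase}
Let $y\in Y^m$ have $n^<$ entries in $Y_\theta^<$ and $n^>$ entries in $Y_\theta^>$, where
\begin{equation}\label{slack}
n^<+k\le m-\Gamma\qquad\text{and}\qquad\big(n^>+k\le\Gamma\ \text{ or }\ n^>=0\big).
\end{equation}
If $y'$ arises from $y$ by applying a $\theta$--exchange of length at most $k$, then $F(y')>F(y)$.
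\end{lemma}
\begin{proof}
The nominal costs agree because $\sum_iy_i=\sum_iy_i'$. Both vectors have at most $m-\Gamma$ entries in $Y_\theta^<$, so the first inequality in~\eqref{threshold} is tight for both. It remains to compare $\Top((\varphi_\theta(y_i))_i)$ with $\Top((\varphi_\theta(y_i'))_i)$. If $n^>+k\le\Gamma$, both are sums over all $i$, and the exchange increases this sum. If $n^>=0$, the first is zero and the second is positive.
\end{proof}

Fix $\theta\in d(Y)$ and a call $(R_i,w_i)_{i\in[m]}$, and write $w^Ty:=\sum_iw_i^Ty_i$. We call $y\in\prod_iR_i$ \emph{stable} if $w^Ty'>w^Ty$ for every $y'\in\prod_iR_i$ that arises from $y$ by applying a $\theta$--exchange of length at most $r$. The next lemma is the core of the lower bound. It shows that an arbitrary call is at most polynomially more useful than the calls of Lemma~\ref{cover}.

\begin{lemma}\label{stable}
The stable vectors are covered by at most $(m+1)^{rq^2}$ sets $S_1\times\dots\times S_m$. In each of them, every factor is a $\theta$--cell or a singleton, and at most $rq^2$ factors are not $\theta$--cells.
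\end{lemma}
\begin{proof}
Let $y$ be stable. For $(a,b)\in Y^2$, sort the set $I_{ab}:=\{i: y_i=a,\ b\in R_i\}$ by increasing $w_i^T(b-a)$, breaking ties by index. Let $J_{ab}$ consist of its first $\min\{r,|I_{ab}|\}$ elements. We call $(J_{ab})_{a,b\in Y}$ the signature of $y$. There are at most $(m+1)^{rq^2}$ signatures. Set
\[
\tau_{ab}:=\begin{cases}\max_{i\in J_{ab}}w_i^T(b-a),&\text{if }|J_{ab}|=r,\\+\infty,&\text{otherwise.}\end{cases}
\]
If $i\in J_{ab}$ for some $a$ and $b$, let $S_i:=\{a\}=\{y_i\}$. This concerns at most $rq^2$ positions. We call all other positions free, and for a free position $i$ we let
\[
S_i:=\{a\in R_i:\ w_i^T(b-a)\ge\tau_{ab}\ \ \forall b\in R_i\}.
\]
The sets $S_i$ depend on $y$ only through its signature.

Let $i$ be free. For $a=y_i$ and every $b\in R_i$, we have $i\in I_{ab}\setminus J_{ab}$. Hence, $|J_{ab}|=r$ and $w_i^T(b-a)\ge\tau_{ab}$. This shows $y\in\prod_iS_i$.

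Suppose that $S_i$ is not a $\theta$--cell for some free $i$. By Lemma~\ref{farkas}, there is a $\theta$--exchange $(a_j,b_j)_{j\in[k]}$ from $S_i$ into $R_i$ with $k\le r$. The definition of $S_i$ gives
\[
\sum_{j\in[k]}\tau_{a_jb_j}\le w_i^T\sum_{j\in[k]}(b_j-a_j)=0 .
\]
In particular, every $\tau_{a_jb_j}$ is finite, so $|J_{a_jb_j}|=r\ge k$. We can therefore choose distinct positions $i_j\in J_{a_jb_j}$ one after another. Applying the exchange at these positions yields $y'\in R_1\times\dots\times R_m$ with
\[
w^Ty'-w^Ty=\sum_{j\in[k]}w_{i_j}^T(b_j-a_j)\le\sum_{j\in[k]}\tau_{a_jb_j}\le0 .
\]
This contradicts the stability of $y$.
\end{proof}

\begin{lemma}\label{hide}
Let $\theta\in d(Y)$, and let $T\subseteq Y^m$ be the set of all rearrangements of a vector that satisfies~\eqref{slack} with $k=r$. Assume that, for every call, at most $\varepsilon|T|$ vectors of $T$ are stable. If an algorithm solves~\eqref{counterpart} with $N$ calls, then $N\varepsilon\ge1/3$.
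\end{lemma}
\begin{proof}
The function $F$ has a constant value $F_T$ on $T$. Let $l$ be the identity and $\X_0:=\{z\in Y^m: F(z)>F_T\}$, and fix a deterministic oracle for $\X_0$. For $y\in T$, we define an oracle for $\X_0\cup\{y\}$. It returns $y$ if $y\in\prod_iR_i$ and $w^Ty<w^Tz$ for all $z\in\X_0\cap\prod_iR_i$. Otherwise, it copies the answer for $\X_0$. By Lemma~\ref{increase}, every exchange of length at most $r$ leads from $y$ into $\X_0$. Hence, $y$ is returned only by calls for which it is stable.

Run the algorithm on $\X_0$ and on $\X_0\cup\{y\}$ with the same random bits. With probability at least $1/3$, both runs are correct. Their outputs then differ, because $y\notin\X_0$ is the unique optimum of the second instance. This requires $y$ to be stable for one of the at most $N$ calls of the run on $\X_0$. These calls do not depend on $y$, so averaging over $y\in T$ gives $1/3\le N\varepsilon$.
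\end{proof}

\subsection{The optimal number of calls}
For $m\ge2$, we write $A\lesssim B$ if $A\le m^KB$ for a constant $K$ that depends only on the block. We write $A\approx B$ if $A\lesssim B\lesssim A$.

\begin{theorem}\label{main}
Let $1\le\Gamma\le m-r$.
\begin{itemize}
\item[(i)] If the block is regular, then
\[
N(m,\Gamma)\approx e^{mE(\Gamma/m)} .
\]
The upper bound is attained by a deterministic, non--adaptive algorithm.
\item[(ii)] If the block is not regular and $m>rq^2$, then $N(m,\Gamma)=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Set $\gamma:=\Gamma/m$.

\emph{Upper bound in (i).} Every $y\in Y^m$ has a threshold $\theta\in d(Y)$, and the empirical distribution $p$ of its entries then lies in $P_\theta(\gamma)$. At most $q(m+1)^q$ pairs $(\theta,p)$ arise in this way. For each pair, draw $C_1,\dots,C_m$ independently from a distribution $\pi$ that attains $H_\theta(p)$. A vector with empirical distribution $p$ lies in $\prod_iC_i$ with probability
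\[
\prod_{a\in Y}\pi(a)^{mp_a}=e^{-mH_\theta(p)}\ge e^{-mE(\gamma)} .
\]
As in Theorem~\ref{upper}, some $\lfloor e^{mE(\gamma)}m\ln q\rfloor+1$ products cover all these vectors. Lemma~\ref{cover} gives the bound.

\emph{Lower bound in (i).} Fix $\theta\in d(Y)$, $p\in P_\theta(\gamma)$ and $a_*\in Y$ with $d(a_*)=\theta$. Define
\[
n_a:=(\lfloor mp_a\rfloor-r)^+\quad(a\ne a_*),\qquad n_{a_*}:=m-\sum_{a\ne a_*}n_a .
\]
Then $n_a\ge0$ and $n_a\ge mp_a-r-1$ for all $a\in Y$. Let $T$ be the set of vectors in which each $a$ occurs $n_a$ times. For these vectors, either $n^<=0$ or $n^<\le mp(Y_\theta^<)-r\le m-\Gamma-r$. Likewise, either $n^>=0$ or $n^>\le\Gamma-r$. Since $\Gamma\le m-r$, condition~\eqref{slack} holds with $k=r$.

Next, we bound the fraction of $T$ that lies in a product of $\theta$--cells $C_1,\dots,C_m$. Fix $y\in T$. The fraction equals the probability that $y\in\prod_iC_{\sigma(i)}$ for a uniformly random permutation $\sigma$. Let $\pi$ be the empirical distribution of $C_1,\dots,C_m$, and draw $C_1',\dots,C_m'$ independently from $\pi$. Since there are at most $2^q$ cells, the sample has empirical distribution exactly $\pi$ with probability at least $(m+1)^{-2^q}$, see \cite[Theorem 11.1.4]{CT}. Conditioned on this event, it is a uniformly random rearrangement of $C_1,\dots,C_m$. Hence,
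\[
\frac{|T\cap\prod_iC_i|}{|T|}\le(m+1)^{2^q}\Pr\Big[y\in\prod_iC_i'\Big]=(m+1)^{2^q}\prod_{a\in Y}\pi(a)^{n_a}\le(m+1)^{2^q}e^{-H_\theta(n)} .
\]
By regularity, all factors in Lemma~\ref{stable} are $\theta$--cells. Lemma~\ref{hide} thus yields
\begin{equation}\label{lower}
N(m,\Gamma)\ge\tfrac13(m+1)^{-rq^2-2^q}e^{H_\theta(n)} .
\end{equation}

It remains to pass from $n$ to $mp$. Let $\pi$ attain $H_\theta(n)$. Let $\tilde\pi$ follow $\pi$ with probability $1-1/m$ and choose a uniformly random singleton otherwise. Then $\tilde\pi(a)\ge(1-1/m)\pi(a)$ and $\tilde\pi(a)\ge1/(qm)$. Using $mp_a\le n_a+r+1$ and $m\ln\frac m{m-1}\le2$, we obtain
\[
mH_\theta(p)\le\sum_{a\in Y}(n_a+r+1)\ln\frac1{\tilde\pi(a)}\le H_\theta(n)+2+q(r+1)\ln(qm).
\]
We insert this into~\eqref{lower} and take the supremum over $\theta$ and $p$.

\emph{Proof of (ii).} We first show that, for all $a\in Y$ and all $\theta$,
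\begin{equation}\label{single}
\text{if $\{a\}$ is not a $\theta$--cell, then $\{a\}$ is not a $d(a)$--cell.}
\end{equation}
Indeed, for every $R\in\RR$ with $a\in R$, Lemma~\ref{farkas} gives a $\theta$--exchange from $\{a\}$ into $R$. Some $b_j$ in it satisfies $\varphi_\theta(b_j)>\varphi_\theta(a)$ and hence $d(b_j)>d(a)$. Since $\varphi_{d(a)}(a)=0$, it is also a $d(a)$--exchange, which proves~\eqref{single}.

Now choose $a$ such that $\{a\}$ is not a $d(a)$--cell, and let $\theta:=d(a)$ and $T:=\{(a,\dots,a)\}$. Condition~\eqref{slack} holds with $k=r$. As $m>rq^2$, each product in Lemma~\ref{stable} has a factor that is a $\theta$--cell, and this factor does not contain $a$. Thus, $(a,\dots,a)$ is never stable, and Lemma~\ref{hide} applies with $\varepsilon=0$.
\end{proof}

Some upper restriction on $\Gamma$ is necessary: if $d$ is affine and $\Gamma=m$, then $F$ is affine and one call suffices, whether or not the block is regular.

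To evaluate $E$, we use Jensen's inequality. For a probability vector $v$ on $Y$ and a random cell $C$ with distribution $\pi$, it gives
\begin{equation}\label{jensen}
\sum_{a\in Y}v_a\ln\frac1{\pi(a)}\ge-\ln\sum_{a\in Y}v_a\pi(a)=-\ln\mathbb{E}[v(C)] .
\end{equation}

\begin{corollary}\label{worst}
For a regular block and $m\ge r+2$, we have $\max_{\Gamma\in[m]}N(m,\Gamma)\approx\rho^m$. For an arbitrary block with the nominal oracle, $\max_{\Gamma\in[m]}N(m,\Gamma)$ is polynomially bounded if and only if the block is level--affine.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{upper}(i) with $\Theta=d(Y)$. For the lower bound, choose $\theta=d(a_*)$ with $\rho_\theta=\rho$. By the minimax theorem, there is a probability vector $v$ with $v(C)\le1/\rho$ for all $\theta$--cells $C$. By~\eqref{jensen}, $H_\theta(v)\ge\ln\rho$. Let $e_{a_*}$ be the unit vector of $a_*$, and set
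\[
p:=\Big(1-\frac{r+2}m\Big)v+\frac{r+2}m\,e_{a_*},\qquad\Gamma:=\lfloor mp(Y_\theta^>)\rfloor+1 .
\]
Then $0\le mp(Y_\theta^<)\le m-r-2-mp(Y_\theta^>)\le m-r-1-\Gamma$. Hence, $\Gamma\le m-r$ and $p\in P_\theta(\Gamma/m)$. Since $mH_\theta(p)\ge(m-r-2)\ln\rho$, Theorem~\ref{main} proves the first claim.

For the second claim, sufficiency is Theorem~\ref{upper}(ii). Conversely, a polynomial bound forces regularity and $\rho=1$. Thus, $Y$ is a $\theta$--cell, and $\varphi_\theta$ is affine on $Y$, for each $\theta\in d(Y)$. Let $t_1<\dots<t_s$ be the values of $d$. The values of $1,\varphi_{t_1},\dots,\varphi_{t_{s-1}}$ on the $s$ level sets form a triangular matrix with nonzero diagonal. These affine functions therefore span the indicator functions of the level sets.
\end{proof}

\paragraph*{The five regimes}
The dependence on $\Gamma$ is governed by three conditions, each of which is required for all $\theta\in d(Y)$:
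\begin{itemize}
\item[(C1)] $Y$ is a $\theta$--cell.
\item[(C2)] $Y_\theta^\le\cup\{a\}$ is a $\theta$--cell for every $a\in Y$.
\item[(C3)] $Y_\theta^\le$ is a $\theta$--cell.
\end{itemize}
Each condition implies the next, and (C3) implies regularity by~\eqref{single}. For the nominal oracle, (C1) means level--affine, as we have just seen. Moreover, (C3) then means that every $Y_\theta^\le$ is a \emph{face} of $Y$, i.e., the set of zeros in $Y$ of an affine function that is nonnegative on $Y$. Indeed, a certifying $h$ is such a function, and a large multiple of such a function is a certifying $h$.

\begin{corollary}\label{five}
Let $m>rq^2$ and $1\le\Gamma\le m-r$.
\begin{itemize}
\item[(a)] If (C1) holds, then $N(m,\Gamma)\le q$.
\item[(b)] If (C2) holds and (C1) fails, there is a constant $\beta\in(1,q]$ with $N(m,\Gamma)\lesssim\beta^\Gamma$, and $N(m,\Gamma)\approx\beta^\Gamma$ for $\Gamma\le m/(q^2+1)$.
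\item[(c)] If (C3) holds and (C2) fails, then $\big(\frac m{2q\Gamma}\big)^\Gamma\lesssim N(m,\Gamma)\lesssim\big(\frac{e^2qm}{\Gamma}\big)^\Gamma$ for $\Gamma\le m/2$.
\item[(d)] If the block is regular and (C3) fails, then $e^{(m-\Gamma)/q}\lesssim N(m,\Gamma)\lesssim q^m$.
\item[(e)] If the block is not regular, then $N(m,\Gamma)=\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) follows from Lemma~\ref{cover}, and (e) is Theorem~\ref{main}(ii). For the other parts, we estimate $E(\gamma)$ with $\gamma=\Gamma/m$.

Given $\theta\in d(Y)$, let $\mu$ be uniform on $Y_\theta^\le$ and let $v$ be a probability vector on $Y\setminus Y_\theta^<$. Then $p:=(1-\gamma)\mu+\gamma v\in P_\theta(\gamma)$. Let $\pi$ attain $H_\theta(p)$, and let $\delta$ be the probability that its random cell $C$ does not contain all of $Y_\theta^\le$. Then $\mathbb{E}[\mu(C)]\le1-\delta/q$, so~\eqref{jensen} gives
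\begin{equation}\label{delta}
E(\gamma)\ge\frac{(1-\gamma)\delta}q+\gamma\sum_{a\in Y}v_a\ln\frac1{\pi(a)} .
\end{equation}

(b) For each $\theta\in d(Y)$, define $\beta_\theta$ like $\rho_\theta$, but allow only cells that contain $Y_\theta^\le$. Let $\beta:=\max_\theta\beta_\theta$. Then $\beta\le q$ by (C2), and $\beta>1$ because (C1) fails. The distributions that attain $\beta_\theta$ show $E(\gamma)\le\gamma\ln\beta$. Now choose $\theta$ with $\beta_\theta=\beta$. The minimax theorem gives a probability vector $v$ on $Y_\theta^>$ with $v(C)\le1/\beta$ for all $\theta$--cells $C\supseteq Y_\theta^\le$. By~\eqref{jensen} and~\eqref{delta},
\[
E(\gamma)\ge\frac{(1-\gamma)\delta}q-\gamma\ln\Big(\frac1\beta+\delta\Big)\ge\gamma\ln\beta+\delta\Big(\frac{1-\gamma}q-\gamma\beta\Big).
\]
The last bracket is nonnegative for $\gamma\le1/(q^2+1)$.

(c) Choose $\theta$ and $a$ that violate (C2). By (C3), $a\in Y_\theta^>$. We take $v:=e_a$. No cell contains both $a$ and $Y_\theta^\le$, so $\pi(a)\le\delta$. Minimizing over $\delta>0$, we obtain
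\[
E(\gamma)\ge\frac\delta{2q}+\gamma\ln\frac1\delta\ge\gamma\ln\frac1{2q\gamma}.
\]
For the upper bound and any $\theta\in d(Y)$, put weight $1-\gamma$ on $Y_\theta^\le$ and weight $\gamma/q$ on each singleton. This gives $E(\gamma)\le\ln\frac1{1-\gamma}+\gamma\ln\frac q\gamma\le2\gamma+\gamma\ln\frac q\gamma$.

(d) Choose $\theta$ that violates (C3). Then $\delta=1$ in~\eqref{delta}, so $(1-\gamma)/q\le E(\gamma)\le\ln q$.
\end{proof}

\section{Examples and applications}\label{sec:examples}
We now evaluate the bounds and show that all five regimes occur under linear uncertainty. Unless stated otherwise, the oracle is the nominal one.

\paragraph*{Oracle--polynomial programs}
\begin{example}
If $Y_i$ is affinely independent, every function on $Y_i$ is affine. By Theorem~\ref{upper}(ii), $\sum_i|Y_i|$ calls then suffice for arbitrary bounded uncertainty sets. This covers the assignment structure in Proposition~\ref{known}(ii), and also nested decisions $1\ge a_1\ge\dots\ge a_L\ge0$ with binary $a$. For $Y_i=\{0,1\}$ with deviations $\Delta u_1\ge\dots\ge\Delta u_m$, the choice $\Theta=\{\Delta u_{\Gamma+1},\Delta u_{\Gamma+3},\dots\}\cup\{0\}$ of \cite{LK} gives Proposition~\ref{known}(i).

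Affine independence is not necessary. Suppose that a facility is either closed or serves exactly $s$ customers, so that $Y=\{0\}\cup\{a\in\{0,1\}^L:\sum_ja_j=s\}$. If $\U$ is a Euclidean ball around $\overline u$, then $d$ is constant on $Y\setminus\{0\}$. The indicator function of this set is $\sum_ja_j/s$, so the block is level--affine.
\end{example}

\paragraph*{Interval uncertainty}
\begin{example}
Let $Y=\{0,1\}^L$ and $\U=[\overline u,\overline u+\Delta u]$, so that $d(a)=\Delta u^Ta$. We claim that every chain in $Y$ is a $\theta$--cell for every $\theta$. After renumbering the coordinates, the chain is contained in $\{z^0,\dots,z^L\}$, where $z^j$ has ones exactly in the first $j$ coordinates. Following the greedy construction of \cite{Ed}, let
\[
h(a):=\varphi_\theta(0)+\sum_{j\in[L]}a_j\big(\varphi_\theta(z^j)-\varphi_\theta(z^{j-1})\big).
\]
Then $h=\varphi_\theta$ on the chain. Let $\wedge$ and $\vee$ denote the componentwise minimum and maximum. If $a_j=1$, the convexity of $t\mapsto(t-\theta)^+$ gives
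\[
\varphi_\theta(a\wedge z^j)-\varphi_\theta(a\wedge z^{j-1})\le\varphi_\theta(z^j)-\varphi_\theta(z^{j-1}).
\]
Summing over these $j$ shows $\varphi_\theta\le h$ and proves the claim.

By the theorems of Sperner and Dilworth, $W:=\binom L{\lfloor L/2\rfloor}$ chains cover $Y$. For fixed $L$, Theorem~\ref{upper}(i) thus solves~\eqref{counterpart} with $O(m^2W^m)$ calls, even if the intervals depend on $i$. In contrast to Proposition~\ref{known}(iii), the feasible set is never changed. Moreover, the $j$--th coefficient of $h$ lies in $[0,\Delta u_j]$, so every call uses a scenario from the uncertainty set.

The base $W$ is optimal. For $\Delta u=(1,\dots,1)$ and $\theta=\lfloor L/2\rfloor$, two distinct vectors $a,a'$ with $\theta$ ones admit the exchange $(a,a')\to(a\wedge a',a\vee a')$. No $\theta$--cell contains both, so $\rho=W$. For $L\ge2$, this block is in regime (d), since $Y_1^\le$ is a proper subset of $Y$ that affinely spans $\R^L$.
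\end{example}

\begin{example}
Let $Y=\{0,1,2\}$ and $d(a)=a$. The $1$--exchange $(1,1)\to(0,2)$ shows that the block is in regime (e). Now allow the oracle to impose lower and upper bounds on the $l_i(x)$. The functions $\varphi_0$ and $\varphi_2$ are affine, and the maximal $1$--cells are $\{0,1\}$, $\{1,2\}$ and $\{0,2\}$. Hence, $\rho=3/2$ and $\max_\Gamma N(m,\Gamma)\approx(3/2)^m$.
\end{example}

\paragraph*{Simplex uncertainty}
\begin{example}
Let $Y\subseteq\{0,1\}^L$, and let $\U-\overline u$ be the convex hull of $0$ and the unit vectors. Then $d(0)=0$ and $d(a)=1$ for $a\ne0$, and only $\theta=0$ needs to be checked.

For $Y=\{0,1\}^2$, the set $\{00\}$ is a face. The exchange $(00,11)\to(01,10)$ shows that $\{00,11\}$ is not a $0$--cell. This is regime (c).

Next, let $Y\subseteq\{0,1\}^{2\times3}$ consist of $0$, the incidence vectors $s_1,s_2$ of the rows and the incidence vectors $c_1,c_2,c_3$ of the columns. The linear function with coefficients $1/3$ in the first row and $2/3$ in the second certifies that $Y\setminus\{s_2\}$ is a $0$--cell. By symmetry, so is $Y\setminus\{s_1\}$. The exchange $(0,s_1,s_2)\to(c_1,c_2,c_3)$ shows that no $0$--cell contains $0$, $s_1$ and $s_2$. This is regime (b) with $\beta=2$.
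\end{example}

\paragraph*{Oracles for the sets $\X_{\Q,k}$}
We finally return to Proposition~\ref{known}(iii). By an \emph{ordering oracle}, we mean an oracle that minimizes any linear function of $l(x)$ over any set $\X_{\Q,k}$.

\begin{corollary}\label{binom}
Let $Y=\{0,1,2,3,4\}$ and $\U=[\overline u,\overline u+1]$. For $1\le\Gamma\le m-O(1)$, the optimal number of calls of an ordering oracle is $\binom m\Gamma$ up to a polynomial factor. In particular, $2^m/m^{O(1)}$ calls are necessary for $\Gamma=\lfloor m/2\rfloor$.
\end{corollary}
\begin{proof}
The $\Gamma\binom m\Gamma$ sets $\X_{\Q,k}$ with $|\Q|=\Gamma$ and $k\in\Q$ cover $\X$, and on each of them $F(l(x))$ is linear in $l(x)$. This is the upper bound.

For the lower bound, let $\RR$ consist of all subsets of $Y$, which makes the block regular. One call of the ordering oracle can be simulated by at most five calls, one for each value of $l_k(x)$. Let $\theta=2$, $\gamma=\Gamma/m$ and $p=\frac12(1-\gamma,1-\gamma,0,\gamma,\gamma)\in P_2(\gamma)$. The function $\varphi_2$ is not affine on any three points of $A:=\{0,1,3,4\}$. Hence, $\sum_{a\in A}\pi(a)/2\le1$ for every $\pi$, and Gibbs' inequality gives
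\[
mH_2(p)\ge m\sum_{a\in A}p_a\ln\frac1{2p_a}=\Gamma\ln\frac1\gamma+(m-\Gamma)\ln\frac1{1-\gamma}\ge\ln\binom m\Gamma .
\]
The claim follows from Theorem~\ref{main}.
\end{proof}

\begin{corollary}\label{simulate}
Fix a finite set $Y\subseteq\mathbb{Q}^L_{\ge0}$ and $d(a)=\Delta u^Ta$ with $\Delta u\ge0$. A call of the ordering oracle can be simulated deterministically by $m^{O(1)}$ nominal calls if and only if $Y_\theta^\le$ and $Y\setminus Y_\theta^<$ are faces of $Y$ for all $\theta\in d(Y)$. In this case, $q$ calls suffice.
\end{corollary}
\begin{proof}
Assume that these sets are faces. Fix the value $t\in d(Y)$ of $d(l_k(x))$. (For $k=0$, we have $t=0$. If $0\notin d(Y)$, then $\X_{\Q,0}$ equals $\X$ for $\Q=[m]$ and is empty otherwise.) The resulting constraints require each $y_i$ to lie in one or two faces. By adding the corresponding affine functions, we write them as $g(y)=0$, where $g$ is affine and nonnegative on $Y^m$. Since $Y^m$ is finite, a nominal call with objective $w^Ty+Mg(y)$ and large $M$ solves this subproblem or proves it infeasible. There are at most $q$ values of $t$.

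Conversely, assume that a simulation exists, and let $\Gamma=1$. The sets $\X_{\{k\},k}$, $k\in[m]$, cover $\X$, and on each of them $F(l(x))$ is linear in $l(x)$. Thus, $N(m,1)$ is polynomial, and Corollary~\ref{five} shows that $d$ satisfies (C3). The same argument applies to the deviation function $\max_{a\in Y}d(a)-d$ with the sets $\X_{[m],k}$. Its sublevel sets are the sets $Y\setminus Y_\theta^<$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined, up to a polynomial factor, how many oracle calls the $\Gamma$--counterpart requires for every fixed type of finite--valued term. The polynomial cases of \cite{AL} belong to the class of level--affine blocks, and this class cannot be enlarged. Outside of it, covering by products of cells is optimal whenever the program can be solved at all.

Several questions remain open. Our upper bound allows different blocks, whereas the matching lower bound assumes identical ones, and we do not have a formula for mixtures. Theorem~\ref{main} leaves out the $r$ largest budgets, and we did not optimize the degree of its polynomial factor. It would also be interesting to know how the bounds change if the oracle accepts only nonnegative weights. The lower bounds clearly persist in that case.

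\appendix
\section{Appendix: Hardness without oracles}
The boundary in Corollary~\ref{worst} does not depend on hiding the feasible set. It persists when the algorithm receives a full description of $\X$. In this appendix, cells refer to the nominal oracle and $l$ is the identity.

\begin{theorem}\label{np}
Fix rational data $Y$, $d$ and $\overline u$ such that the block is not level--affine. There is a class of sets $\X_\Phi\subseteq Y^m$, each encoded by a Boolean formula $\Phi$ and with $m$ polynomial in the length of $\Phi$, with the following properties:
\begin{itemize}
\item[(i)] The program $\min_{y\in\X_\Phi}w^Ty$ can be solved in polynomial time for all rational $w$.
\item[(ii)] The $\Gamma$--counterpart over $\X_\Phi$ is NP--hard. If (C3) fails, this holds for $\Gamma=1$.
\end{itemize}
\end{theorem}
\begin{proof}
Since (C1) fails, Lemma~\ref{farkas} gives $\theta\in d(Y)$ and a $\theta$--exchange $(a_j,b_j)$ of some length $k$, which we index by $j\in\Z_k$. If (C3) fails, we choose it with all $a_j\in Y_\theta^\le$. Fix $a_*\in Y$ with $d(a_*)=\theta$ and a surjection $\sigma\colon\{0,1\}^k\to\Z_k$.

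Let $\Phi$ have $n\ge k$ variables, and set $m:=k\binom nk+2k$. We use a position $(J,j)$ for each $k$--element set $J\subseteq[n]$ and each $j\in\Z_k$, and $2k$ further positions. For $z\in\{0,1\}^n$, let $c(z)\in Y^m$ have the entry $a_{j+\sigma(z_J)}$ at position $(J,j)$ and the entry $a_*$ at the further positions. All vectors $c(z)$ are rearrangements of each other. Let $\X_0$ be the set of all rearrangements of a vector obtained by applying the exchange to $c(0)$, and let
\[
\X_\Phi:=\X_0\cup\{c(z): z\text{ satisfies }\Phi\}.
\]

We begin with (ii). Let $n^<$ and $n^>$ be the counts of Lemma~\ref{increase} for $c(0)$, so that $n^<+n^>\le m-2k$. Set $\Gamma:=1$ if $n^>=0$, and $\Gamma:=n^>+k$ otherwise. Then~\eqref{slack} holds, and $F>F(c(0))$ on $\X_0$. Hence, the optimal value of~\eqref{counterpart} equals $F(c(0))$ if and only if $\Phi$ is satisfiable.

For (i), note that minimizing $w^Ty$ over $\X_0$ is a linear assignment problem. For each $J$, we have
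\[
\sum_{s\in\Z_k}\sum_{j\in\Z_k}w_{(J,j)}^T(b_{j+s}-a_{j+s})=\sum_{j\in\Z_k}w_{(J,j)}^T\sum_{s\in\Z_k}(b_s-a_s)=0 .
\]
We can thus compute a shift $s_J$ for which the inner sum on the left is nonpositive, and a pattern $\zeta_J$ with $\sigma(\zeta_J)=s_J$. If $z_J=\zeta_J$ for some $J$, then applying the exchange to $c(z)$ at the positions $(J,j)$ gives a point of $\X_0$ that costs at most $w^Tc(z)$. Apart from $\X_0$, it therefore suffices to inspect the points $c(z)$ with $z\in Z_n$, where
\[
Z_t:=\{z\in\{0,1\}^t:\ z_J\ne\zeta_J\text{ for all $k$--element sets }J\subseteq[t]\}.
\]
Sauer's lemma \cite{Sauer} states that a subset of $\{0,1\}^t$ whose projection onto any $k$ coordinates misses a pattern has at most $\sum_{i<k}\binom ti$ elements. Hence, $|Z_t|\le(n+1)^{k-1}$ for all $t\le n$. Each element of $Z_{t+1}$ extends an element of $Z_t$, so we can list $Z_1,\dots,Z_n$ in polynomial time. We test which $z\in Z_n$ satisfy $\Phi$ and compare their costs $w^Tc(z)$ with the optimum over $\X_0$.
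\end{proof}
\end{document}
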